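# THE EXACT WORST-CASE ERRORS AND THE OPTIMAL CONVERGENCE RADIUS OF AN ULM-LIKE METHOD UNDER A CENTER CONDITION IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inverse-free Ulm-like method under a center condition on the derivative and a residual bound on its approximations. For every $n$ we determine the supremum, over all Banach spaces and all such problems, of the $n$-th error in terms of the initial errors in the solution and in the inverse derivative. It is a weighted $\ell^1$ norm of a recursively defined noncommutative polynomial. This characterizes the optimal radius of convergence for that class. Explicit sufficient conditions, a necessary condition and numerical examples are also given.

*2020 Mathematics Subject Classification.* 65J15, 65H10, 47J25.

*Key words and phrases.* Ulm's method; Banach space; Local convergence; Optimal radius.

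## 1. Introduction

Let $\mathcal B_1,\mathcal B_2$ be real Banach spaces, let $\Omega\subseteq\mathcal B_1$ be convex, and let $F:\Omega\to\mathcal B_2$ be continuously Fréchet differentiable. We consider the computation of a solution $x_*$ of

$$F(x)=0. \tag{1.1}$$

Equations of this form arise from boundary value problems, integral equations and optimality conditions. When the linear equations of Newton's method are expensive, one can approximate $x_*$ and $F'(x_*)^{-1}$ simultaneously by

$$x_{n+1}=x_n-B_nF(x_n),\qquad B_{n+1}=2B_n-B_nA_{n+1}B_n. \tag{1.2}$$

The choice $A_{n+1}=F'(x_n)$ is Moser's method [9], and $A_{n+1}=F'(x_{n+1})$ is Ulm's method [13]. Semi-local theorems for the latter are due, among others, to Hald [8], Galperin and Waksman [7], and Ezquerro and Hernández [5], who obtained the R-order $1+p$ for quasi-homogeneous moduli of continuity. The version in which $A_n$ only approximates $F'(x_n)$ was studied by Shen, Wei and Peng [11] under a Lipschitz condition. The closest work to ours is the local analysis of Argyros and George [1, 2] under generalized conditions.

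These local results are sufficient conditions. Optimal radii are known for Newton's method [6, 12], but we know of none for (1.2). We prove the following under conditions (2.1) and (2.2) below, which are implied by the hypotheses of [2].

- We find the exact worst-case errors at every step, over all Banach spaces, in terms of $\|x_0-x_*\|$ and $\|I-B_0F'(x_*)\|$. The optimal radius of convergence follows (Theorems 2.4 and 2.5, Corollary 2.6).
- We give a closed-form sufficient condition in terms of $\|I-B_0A_0\|$. It contains the range in which the induction proving [2, Theorem 2.3] closes (Corollary 2.7, Remark 2.10).
- If, in addition, $F'(x_*)^{-1}F'$ is $L$-Lipschitz, $A_n=F'(x_n)$ and $B_0=F'(x_0)^{-1}$, the best radius lies between $0.386/L$ and $0.423/L$. The argument of [2] gives less than $0.094/L$.

Exact worst-case analysis by interpolating prescribed data is the theme of performance estimation; see [4, 10] for Newton-type methods. We also borrow the classical fact that shifts on $\ell^1$ are extremal for polynomial norm estimates, and the use of bounded superposition maps in place of bump functions, due to Belitskii and Rayskin [3].

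Section 2 contains the convergence analysis and Section 3 the examples.

## 2. Local Convergence Analysis

We write $\overline U(x,r)$ for the closed ball with center $x$ and radius $r$. Fix $q\ge0$ and a continuous nondecreasing function $w:[0,\infty)\to[0,\infty)$ with $w(0)=0$. Put

$$W(s)=\int_0^s w(u)\,du,\qquad \delta(s)=w(s)+q\,(s+W(s)),\qquad \chi(\lambda)=\frac{\lambda(1-\lambda)}{(1+\lambda)^2}.$$

Call a problem *admissible* if $F(x_*)=0$, $F'(x_*)^{-1}\in L(\mathcal B_2,\mathcal B_1)$, and

$$\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\le w(\|x-x_*\|)\quad\text{for } x\in\Omega, \tag{2.1}$$

$$\|F'(x_*)^{-1}(A_n-F'(x_n))\|\le q\,\|F'(x_*)^{-1}F(x_n)\|\quad\text{whenever } x_n\in\Omega. \tag{2.2}$$

Let $a_0,a_1,\dots,b_0,b_1,\dots$ be noncommuting letters, and let $1$ denote the empty word. Define polynomials with integer coefficients by $\mathsf E_0=a_0$, $\mathsf X_0=b_0$ and

$$\mathsf X_{n+1}=\mathsf E_n\mathsf X_n-(1-\mathsf E_n)b_{n+1},\qquad \mathsf E_{n+1}=\mathsf E_n^2+(1-\mathsf E_n)a_{n+1}(1-\mathsf E_n). \tag{2.3}$$

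The words of $\mathsf E_n$ and $\mathsf X_n$ belong, respectively, to the sets $S_n$ and $K_n$ given by $S_0=\{a_0\}$, $K_0=\{b_0\}$ and

$$S_{n+1}=S_n^2\cup \bar S_na_{n+1}\bar S_n,\qquad K_{n+1}=S_nK_n\cup\bar S_nb_{n+1},\qquad \bar S_n=S_n\cup\{1\}.$$

Products of sets are taken by concatenation, and $S_n^0=\{1\}$.

Given nonnegative weights on the letters, let the weight $|\xi|$ of a word be the product of the weights of its letters. For $\mathsf P=\sum p_\xi\xi$, with like terms collected, put $|\mathsf P|=\sum|p_\xi||\xi|$. For $t,c\ge0$ define $t_n=t_n(t,c)$ and $c_n=c_n(t,c)$ by

$$t_n=|\mathsf X_n|,\qquad c_n=|\mathsf E_n|, \tag{2.4}$$

using the weights

$$|b_0|=t,\qquad |a_0|=c,\qquad |b_{n+1}|=W(t_n),\qquad |a_{n+1}|=\delta(t_{n+1}).$$

This is a finite recursion, since the weights needed for $\mathsf X_{n+1}$ involve only $t_0,\dots,t_n$.

Let $V$ be the Banach algebra of all formal series in the letters with absolutely summable coefficients, under the $\ell^1$ norm. The map $\mathsf P\mapsto\hat{\mathsf P}=\sum p_\xi|\xi|\,\xi\in V$ is multiplicative, and $\|\hat{\mathsf P}\|=|\mathsf P|$.

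We need two auxiliary results.

**Lemma 2.1.** *The following assertions hold.*

(i) *The numbers $t_n$ and $c_n$ are continuous and nondecreasing in $t$ and $c$, and*

$$t_{n+1}\le c_nt_n+(1+c_n)W(t_n),\qquad c_{n+1}\le c_n^2+(1+c_n)^2\delta(t_{n+1}). \tag{2.5}$$

(ii) *We have $t_n\to0$ and $c_n\to0$ if and only if, for some $N$ and some $\lambda\in(0,1)$,*

$$c_N\le\lambda,\qquad \delta(t_N)\le\chi(\lambda). \tag{2.6}$$

*In that case $t_{n+1}\le\frac{2\lambda}{1+\lambda}t_n$ for $n\ge N$.*

(iii) *Let $0<p\le1$ and suppose that $w(\theta s)\le\theta^pw(s)$ for all $\theta\in(0,1)$ and $s\ge0$. Then*

$$t_n(\theta t,\theta^pc)\le\theta^{(1+p)^n}t_n(t,c),\qquad c_n(\theta t,\theta^pc)\le\theta^{p(1+p)^n}c_n(t,c).$$

*Proof.* (i) Both numbers are polynomials in the weights with fixed nonnegative coefficients, so continuity and monotonicity follow by induction. The inequalities hold because $|\cdot|$ is subadditive and submultiplicative.

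(ii) Necessity is clear, with $\lambda=1/3$ and $\chi(1/3)=1/8$. Conversely, suppose that (2.6) holds at an index $n$. Since $W(s)\le s\delta(s)$,

$$t_{n+1}\le(\lambda+(1+\lambda)\chi(\lambda))t_n=\tfrac{2\lambda}{1+\lambda}t_n,\qquad c_{n+1}\le\lambda^2+(1+\lambda)^2\chi(\lambda)=\lambda.$$

Thus (2.6) persists and $t_n\to0$. Then $c_{n+1}\le\lambda c_n+4\delta(t_{n+1})$ gives $c_n\to0$.

(iii) We have $W(\theta s)\le\theta^{1+p}W(s)$ and $\delta(\theta s)\le\theta^p\delta(s)$. Put $\theta_n=\theta^{(1+p)^n}$. We claim that passing from $(t,c)$ to $(\theta t,\theta^pc)$ multiplies the weight of each word of $K_n$ by at most $\theta_n$, and that of each word of $S_n$ by at most $\theta_n^p$.

This is true for $n=0$. If it is true for $n$, the factor for $b_{n+1}$ and for the words of $S_nK_n$ is at most $\theta_n^{1+p}=\theta_{n+1}$. This proves the claim for $K_{n+1}$. The factor for $a_{n+1}$ is then at most $\theta_{n+1}^p$, and that for the words of $S_n^2$ is at most $\theta_n^{2p}\le\theta_{n+1}^p$. This proves the claim for $S_{n+1}$. □

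**Remark 2.2.** The scalar inequalities (2.5) are not sharp in general. The words of $\mathsf X_3$ that end in $b_2$ and do not contain $a_2$ make up $(\mathsf E_1^3-\mathsf E_1^2)b_2$. The word $a_1a_0^2a_1$ has coefficient $1$ in both $\mathsf E_1^2$ and $\mathsf E_1^3$, so it cancels. When all weights are positive, the bound (2.5) for $t_3$ is therefore strict. The sequences (2.4) account for all such cancellations.

A word may factor over $S_n$ in several ways. The next lemma limits this ambiguity, which will allow us to prescribe $F$ independently near different iterates.

**Lemma 2.3.** *The sets $K_0,K_1,K_2,\dots$ are pairwise disjoint.*

*Proof.* We show by induction on $n$ that, for all $m,m'\ge0$,

$$S_n^m\cap S_n^{m'}\ne\emptyset\ \Longrightarrow\ m'\le\max\{2m-1,0\}, \tag{2.7}$$

$$S_n^mK_n\cap S_n^{m'}K_n\ne\emptyset\ \Longrightarrow\ m'\le2m. \tag{2.8}$$

For $n=0$, either hypothesis forces $m'=m$. Assume both implications for $n$. Write a word as

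$$\xi=\xi_0a_{n+1}\xi_1\cdots a_{n+1}\xi_k,$$

where no $\xi_i$ contains $a_{n+1}$. Let $\nu_i\in\{0,1,2\}$ be the number of displayed letters $a_{n+1}$ adjacent to $\xi_i$, so that $\sum\nu_i=2k$.

Suppose first that $\xi\in S_{n+1}^m$. In a corresponding factorization, exactly $k$ factors contain $a_{n+1}$. If $m_i$ of the remaining factors lie inside $\xi_i$, then $m=k+\sum m_i$ and

$$\xi_i\in S_n^{j_i},\qquad 2m_i\le j_i\le2m_i+\nu_i.$$

Use primes for a second factorization. If $k=0$, then (2.7) gives $2m'\le\max\{4m-1,0\}$, which suffices. If $k\ge1$, then every $\nu_i\ge1$, and (2.7) gives $2m_i'\le j_i'\le4m_i+2\nu_i-1$. Hence

$$m_i'\le2m_i+\nu_i-1. \tag{2.9}$$

Summing, $m'\le k+2\sum m_i+2k-(k+1)=2m-1$. This proves (2.7) for $n+1$.

Suppose next that $\xi\in S_{n+1}^mK_{n+1}\cap S_{n+1}^{m'}K_{n+1}$. Words of $K_{n+1}$ do not contain $a_{n+1}$, so (2.9) still holds for $i<k$. For the last piece there are two cases.

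- If $\xi$ ends in $b_{n+1}$, then $\xi_k\in S_n^jb_{n+1}$ with $2m_k\le j\le2m_k+\nu_k+1$. By (2.7), $2m_k'\le4m_k+2\nu_k+1$.
- Otherwise $\xi_k\in S_n^jK_n$ with $2m_k+1\le j\le2m_k+\nu_k+1$. By (2.8), $2m_k'+1\le4m_k+2\nu_k+2$.

In both cases $m_k'\le2m_k+\nu_k$. Summing gives $m'\le k+2\sum m_i+2k-k=2m$, which is (2.8) for $n+1$.

Finally, let $N>n$ and $\xi\in K_n\cap K_N$. The word $\xi$ has no letter of index greater than $n$. Thus $\xi\in K_N$ forces $\xi\in S_n^{m'}K_n$ with $m'=2^{N-n}-1\ge1$. This contradicts (2.8) with $m=0$. □

We can now state the convergence theorem.

**Theorem 2.4.** *Suppose that the problem is admissible, that*

$$\|x_0-x_*\|\le t,\qquad\|I-B_0F'(x_*)\|\le c, \tag{2.10}$$

*and that $\overline U(x_*,t_n)\subseteq\Omega$ for all $n$. Then method (1.2) is well defined and*

$$\|x_n-x_*\|\le t_n,\qquad\|I-B_nF'(x_*)\|\le c_n\qquad(n\ge0). \tag{2.11}$$

*In particular, $x_n\to x_*$ if $t_n\to0$.*

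*If (2.6) holds, then $B_n\to F'(x_*)^{-1}$ and $x_n\to x_*$ Q-superlinearly. If, moreover, $w$ is as in Lemma 2.1(iii), then $\|x_n-x_*\|\le C\theta^{(1+p)^n}$ for some $C>0$ and $\theta\in(0,1)$.*

*Proof.* Put

$$y_n=x_n-x_*,\qquad g_n=F'(x_*)^{-1}F(x_n)-y_n,$$

$$E_n=I-B_nF'(x_*),\qquad D_n=F'(x_*)^{-1}A_n-I.$$

Method (1.2) becomes

$$y_{n+1}=E_ny_n-(I-E_n)g_n,\qquad E_{n+1}=E_n^2+(I-E_n)D_{n+1}(I-E_n). \tag{2.12}$$

If $x_n\in\Omega$, integrating (2.1) along the segment from $x_*$ to $x_n$ and then using (2.2) gives

$$\|g_n\|\le W(\|y_n\|),\qquad\|D_n\|\le\delta(\|y_n\|). \tag{2.13}$$

Every word of $\mathsf X_n$ consists of letters $a_j$ followed by a single letter $b_j$. Comparing (2.3) with (2.12), we see that $y_n$ and $E_n$ are obtained from $\mathsf X_n$ and $\mathsf E_n$ by the substitution

$$a_0\mapsto E_0,\qquad a_{j+1}\mapsto D_{j+1},\qquad b_0\mapsto y_0,\qquad b_{j+1}\mapsto g_j.$$

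Assume that $\|y_j\|\le t_j$ for $j\le n$. Then these iterates lie in $\Omega$. By (2.13), each letter of $\mathsf E_n$ or $\mathsf X_{n+1}$ is replaced by an operator or vector whose norm is at most the weight of that letter. Hence $\|E_n\|\le c_n$ and $\|y_{n+1}\|\le t_{n+1}$. This proves (2.11).

Under (2.6), both bounds tend to zero, and

$$\|y_{n+1}\|\le\big(c_n+(1+c_n)w(t_n)\big)\|y_n\|$$

gives superlinear convergence. For large $N$ we also have $c_N<1/3$ and $\delta(t_N)<1/8$. By continuity, these inequalities remain true at $(t/\theta,c/\theta^p)$ for some $\theta<1$. The sequence $t_n(t/\theta,c/\theta^p)$ is therefore bounded, and Lemma 2.1(iii) completes the proof. □

The bounds (2.11) cannot be improved. A single problem attains all of them, up to an arbitrarily small dilation of the starting distance.

**Theorem 2.5.** *For all $t,c\ge0$ and $\kappa>1$ there are an admissible problem with $\Omega=\mathcal B_1=\mathcal B_2=\ell^\infty$ and initial data $x_0,B_0$ such that*

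$$\|x_n-x_*\|=\kappa t_n,\qquad\|I-B_nF'(x_*)\|=c_n\qquad(n\ge0).$$

*Proof.* **Step 1: the space.** Since $V$ is separable, we may regard it isometrically as a subspace of $X=\ell^\infty$. Applying the Hahn–Banach theorem in each coordinate, extend the isometry $v\mapsto a_nv$ of $V$ to an operator $L_n\in L(X)$ of norm one. Put

$$z_n=\kappa\hat{\mathsf X}_n,\qquad\text{so that}\quad\|z_n\|=\kappa t_n.$$

By Lemma 2.3, the $z_n$ have pairwise disjoint supports in $V$. Choosing signs on these supports and extending to $X$, we obtain functionals $\gamma_n$ with

$$\|\gamma_n\|\le1,\qquad\gamma_n(z_n)=\kappa t_n,\qquad\gamma_n(z_m)=-\kappa t_m\quad(m\ne n).$$

For numbers $\beta_n>0$ to be chosen, define

$$\sigma_n(x)=-\frac1{\beta_n}\log\Big(\exp(-\beta_n\gamma_n(x))+\sum_{m<n}\exp(\beta_n\gamma_m(x))\Big).$$

This function is smooth. Its derivative is a convex combination of $\gamma_n,-\gamma_0,\dots,-\gamma_{n-1}$, so $\|\sigma_n'\|\le1$. Moreover,

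$$\sigma_n\le\gamma_n,\qquad\sigma_n\le-\gamma_m\quad(m<n),\qquad\sigma_n(z_n)=\kappa t_n-\frac{\log(n+1)}{\beta_n}.$$

Consequently the open sets $O_n=\{\sigma_n>0\}$ are pairwise disjoint. The set $O_n$ contains neither $0$ nor any $z_m$ with $m\ne n$.

**Step 2: interpolation at one iterate.** We construct $G_n\in C^1(X,X)$, vanishing outside $O_n$, such that

$$G_n(z_n)=\kappa W(t_n)b_{n+1},\qquad G_n'(z_n)=w(t_n)L_n,\qquad\|G_n'(x)\|\le w(\max\{\sigma_n(x),0\}). \tag{2.14}$$

Here $b_{n+1}$ is regarded as a unit vector of $V$. If $w(t_n)=0$, take $G_n=0$ and $\beta_n=1$.

Otherwise $W(t_n)<t_nw(t_n)$, because $w$ is continuous and $w(0)=0$. Hence

$$W(\kappa t_n)\ge W(t_n)+(\kappa-1)t_nw(t_n)>\kappa W(t_n).$$

Choose $t_n<s<s'<\kappa t_n$ with $W(s)>\kappa W(t_n)$, and take $\beta_n$ so large that $\sigma_n(z_n)>s'$. There is a function $h\in C^1(\mathbb R)$ with

$$h=0\text{ on }(-\infty,0],\qquad 0\le h'\le w\text{ on }[0,s],\qquad h=\kappa W(t_n)\text{ on }[s,\infty).$$

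Let $\vartheta$ be a smooth function equal to $0$ on $(-\infty,s]$ and to $\pi/2$ on $[s',\infty)$. Choose $\eta>0$ with $\eta\sup|\vartheta'|\le1$. Let $T:X\to X$ apply $\tanh$ to each coordinate; this map is $C^1$ because $\tanh''$ is bounded. Set

$$H(x)=\eta\,\sin^2\!\big(\vartheta(\sigma_n(x))\big)\,T\Big(\frac{x-z_n}{\eta}\Big).$$

Then $H(z_n)=0$ and $H'(z_n)=I$. Both $H$ and $H'$ vanish where $\sigma_n\le s$.

Let $\|v\|\le1$, let $\tau$ be a coordinate of $T((x-z_n)/\eta)$, and write $\vartheta$ for $\vartheta(\sigma_n(x))$. The corresponding coordinate of $H'(x)v$ has absolute value at most

$$(1-\tau^2)\sin^2\vartheta+2|\tau\sin\vartheta\cos\vartheta|\le(1-\tau^2)\sin^2\vartheta+\tau^2\sin^2\vartheta+\cos^2\vartheta=1.$$

Thus $\|H'\|\le1$. Define

$$G_n(x)=h(\sigma_n(x))\,b_{n+1}+w(t_n)L_nH(x).$$

Where $\sigma_n\le s$, only the first term contributes to $G_n'$. Where $\sigma_n>s$, only the second does, and there $w(t_n)\le w(\sigma_n)$. This proves (2.14).

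**Step 3: gluing.** Put $G=\sum_nG_n$. At each point at most one term is nonzero, and $G=G_n$ on $O_n$.

Let $x\notin\bigcup_nO_n$ and $x'\in O_n$. On the segment from $x$ to $x'$ we have $\sigma_n\le\|x'-x\|$. Hence (2.14) gives

$$\|G(x')\|\le w(\|x'-x\|)\,\|x'-x\|,\qquad\|G'(x')\|\le w(\|x'-x\|),$$

uniformly in $n$. Since $G=0$ outside $\bigcup_nO_n$, the first estimate shows that $G'(x)$ exists and is zero. The second shows that $G'$ is continuous at $x$.

Therefore $F(x)=x+G(x)$ is $C^1$ on $X$, with $F(0)=0$ and $F'(0)=I$. Taking $x=0$ in the second estimate proves (2.1) with $x_*=0$.

**Step 4: the iteration.** Take

$$x_0=z_0,\qquad B_0=I-cL_0,\qquad A_n=I+\delta(t_n)L_n.$$

By (2.12), $E_n=I-B_n$ is obtained from $\mathsf E_n$ by the substitution $a_j\mapsto|a_j|L_j$. Thus $\|E_n\|\le c_n$, and $E_n$ acts on $V$ as left multiplication by $\hat{\mathsf E}_n$. Applying it to the empty word gives $\|E_n\|=c_n$.

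If $x_n=z_n$, then (2.12), (2.14) and (2.3) yield

$$x_{n+1}=\hat{\mathsf E}_nz_n-(1-\hat{\mathsf E}_n)\,\kappa W(t_n)b_{n+1}=z_{n+1}.$$

So $x_n=z_n$ for all $n$. Finally, $b_{n+1}\notin K_n$, whence $\|F(x_n)\|=\kappa(t_n+W(t_n))$. It follows that

$$\|A_n-F'(x_n)\|=q(t_n+W(t_n))\le q\|F(x_n)\|,$$

which is (2.2). □

For $0\le c<1$ define

$$r(c)=\sup\{t\ge0:\ t_n(t,c)\to0\}\in(0,\infty].$$

Positivity follows from (2.6) with $N=0$.

**Corollary 2.6.**

(i) *Among admissible problems with $\Omega=\mathcal B_1$ and initial data satisfying (2.10), the suprema of $\|x_n-x_*\|$ and $\|I-B_nF'(x_*)\|$ are exactly $t_n(t,c)$ and $c_n(t,c)$.*

(ii) *The number $r(c)$ is the optimal radius of convergence. If $t<r(c)$, then $x_n\to x_*$ under the hypotheses of Theorem 2.4. If $t>r(c)$, there is an admissible problem with $\|x_0-x_*\|=t$ and $\|I-B_0F'(x_*)\|=c$ for which $x_n\not\to x_*$.*

(iii) *In the same sense, the supremum of those $t$ for which (2.6) holds for some $N$ and $\lambda$ is the optimal radius for the convergence of $(x_n,B_n)$ to $(x_*,F'(x_*)^{-1})$.*

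*Proof.* The upper bounds and the convergence statements follow from Theorem 2.4 and Lemma 2.1. For the converses, apply Theorem 2.5 to $(t/\kappa,c)$. In (i), let $\kappa\downarrow1$ and use continuity. In (ii) and (iii), choose $\kappa$ so that $t/\kappa$ still exceeds the radius in question. □

We turn to explicit conditions. The first two are stated in terms of the initial residual $\|I-B_0A_0\|$ used in [2]. Since $I-B_0A_0=E_0-(I-E_0)D_0$, we have

$$\|E_0\|\le\frac{d+\Delta}{1-\Delta}\qquad\text{if}\quad\|I-B_0A_0\|\le d,\quad\|D_0\|\le\Delta<1. \tag{2.15}$$

**Corollary 2.7.** *Let the problem be admissible. Suppose that $\|x_0-x_*\|\le t$, $\overline U(x_*,t)\subseteq\Omega$, $\|I-B_0A_0\|\le d<1$ and*

$$\delta(t)\le\min\Big\{\frac18,\ \frac{3(1-d)}{20}\Big\}. \tag{2.16}$$

*Then the iterates remain in $\overline U(x_*,t)$, $x_n\to x_*$ Q-superlinearly, and $B_n\to F'(x_*)^{-1}$.*

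*Proof.* Replacing $d$ by $\max\{d,1/6\}$ does not change (2.16), so assume that $d\ge1/6$. Put $\Delta=3(1-d)/20$ and $\lambda=(d+\Delta)/(1-\Delta)<1$. By (2.15), $\|E_0\|\le\lambda$. Also

$$\chi(\lambda)=\frac{(d+\Delta)(1-d-2\Delta)}{(1+d)^2}.$$

The inequality $\chi(\lambda)\ge\Delta$ is equivalent to $(6d-1)(5d-9)\le0$, which holds. Hence (2.6) holds with $c=\lambda$ and $N=0$. □

The additional radial condition of [2] gives a finer sufficient test.

**Proposition 2.8.** *Let the problem be admissible. Suppose that, for a continuous nondecreasing function $w_2$,*

$$\|F'(x_*)^{-1}(F'(x_*+\theta(x-x_*))-F'(x))\|\le w_2((1-\theta)\|x-x_*\|)$$

*for $x\in\Omega$ and $\theta\in[0,1]$. Put $W_2(s)=\int_0^sw_2$. Let $\|x_0-x_*\|\le s_0$, $\delta(s_0)<1$ and $\|I-B_0A_0\|\le d$. Let $s_n,\varepsilon_n$ $(0\le n\le N)$ satisfy $\overline U(x_*,s_n)\subseteq\Omega$ and*

$$\varepsilon_0\ge\frac{d+\delta(s_0)}{1-\delta(s_0)},\qquad s_1\ge ds_0+(1+\varepsilon_0)\big(W_2(s_0)+qs_0(s_0+W(s_0))\big),$$

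$$\varepsilon_n\ge\varepsilon_{n-1}^2+(1+\varepsilon_{n-1})^2\delta(s_n)\qquad(1\le n\le N),$$

$$s_{n+1}\ge(\varepsilon_n-w(s_n))s_n+W_2(s_n)+\varepsilon_nW(s_n)\qquad(1\le n<N).$$

*If $0<\varepsilon_N<1$ and $\delta(s_N)\le\chi(\varepsilon_N)$, then $x_n\to x_*$ Q-superlinearly and $B_n\to F'(x_*)^{-1}$.*

*Proof.* We show that $\|y_n\|\le s_n$ and $\|E_n\|\le\varepsilon_n$. For $n=0$ this follows from (2.15). Whenever $\|y_n\|\le s_n$, the radial condition and (2.2) give

$$\|D_ny_n-g_n\|\le W_2(s_n)+s_n(\delta(s_n)-w(s_n)).$$

The bound for $y_1$ now follows from

$$y_1=(I-B_0A_0)y_0+(I-E_0)(D_0y_0-g_0).$$

For $n\ge1$, (2.12) gives $\|E_n\|\le\varepsilon_n$ and also

$$\|E_n-D_n\|\le\varepsilon_{n-1}^2+(2\varepsilon_{n-1}+\varepsilon_{n-1}^2)\delta(s_n)\le\varepsilon_n-\delta(s_n).$$

The bound for $y_{n+1}$ then follows from

$$y_{n+1}=(E_n-D_n)y_n+(D_ny_n-g_n)+E_ng_n.$$

Finally, apply Theorem 2.4 with $(x_N,B_N)$ as initial data. □

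Upper bounds for $r(c)$ come from the following necessary condition.

**Proposition 2.9.** *If $\{t_n\}$ is bounded and $W(t_k)>0$, then the spectral radius of $\hat{\mathsf E}_k$ is at most $1$. In particular, if $\{t_n\}$ is bounded and $W(t_1)>0$, where $t_1=ct+(1+c)W(t)$, then*

$$\delta(t_1)\le\frac{1-c}{1+c}.$$

*Proof.* Let $n>k$ and $m=2^{n-k}-2$. The words of $\mathsf X_n$ that end in $b_{k+1}$ and contain no $a_j$ with $j>k$ make up $-\mathsf E_k^m(1-\mathsf E_k)b_{k+1}$. Therefore, for every $\mu$ in the spectrum of $\hat{\mathsf E}_k$ in the complexification of $V$,

$$|\mu|^m|1-\mu|\,W(t_k)\le\|\hat{\mathsf E}_k^m(1-\hat{\mathsf E}_k)\|\,W(t_k)\le t_n.$$

Letting $n\to\infty$ gives $|\mu|\le1$.

The substitution $a_0\mapsto-a_0$ preserves $|\cdot|$ and makes all coefficients of $\mathsf E_1$ nonnegative. Thus $|\mathsf E_1^m|=c_1^m$, where $c_1=c^2+(1+c)^2\delta(t_1)$. So $c_1\le1$, which is the stated inequality. □

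**Remark 2.10.**

(a) The hypotheses of [2, Lemma 2.1] imply (2.1) and (2.2), with $w$ the minimum of the functions called $w$ and $w_0$ there. Theorem 2.4 needs no function $w_2$. Its proof uses only (2.13), so differentiability away from $x_*$ can be dropped if (2.13) is assumed directly.

(b) To compare with [2, Theorem 2.3], read the function $\varphi$ of that paper as $\delta$, as its estimate (2.12) requires. On a ball where $\delta\le\Delta$, the proof there propagates the bound $\|I-B_nA_n\|\le\lambda^2$. The induction closes when

$$\Big(\lambda^2+(1+\lambda^2)\frac{2\Delta}{1-\Delta}\Big)^2\le\lambda^2,\qquad\text{that is,}\qquad\Delta\le\frac{\lambda(1-\lambda)}{2+\lambda+\lambda^2}.$$

(The printed proof has a smaller number $\gamma$ in place of $\lambda^2$ on the left, which the induction hypothesis does not supply.) The last fraction is less than $0.094$. It is also less than $\frac3{20}(1-\lambda^2)$, because $6-11\lambda+6\lambda^2>0$. So all these cases already satisfy (2.16), with $d=\lambda^2$.

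(c) By Lemma 2.1(iii), for such $w$ the R-order is at least $1+p$ throughout the interior of the set $\{(t,c):t_n\to0\}$. For $w(s)=Ls^p$ this order is the best possible, by Theorem 2.5 and the inequality $t_{n+1}\ge W(t_n)$.

(d) Optimality refers to the class (2.1), (2.2), (2.10), taken over all Banach spaces. We have no closed formula for $r(c)$, and we do not decide the boundary case $t=r(c)$. Corollary 2.7 and Proposition 2.8 are sufficient conditions only.

## 3. Numerical Examples

**Example 3.1.** Let $w(s)=L_0s$, $q=0$ and $c=0$. Then

$$0.845\le L_0\,r(0)\le0.89.$$

By scaling, take $L_0=1$. For $t=0.845$, the inequalities (2.5), rounded upward, give the following bounds.

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $t_n\le$ | 0.3571 | 0.2141 | 0.1467 | 0.1072 | 0.0796 |
| $c_n\le$ | 0.3571 | 0.5219 | 0.6122 | 0.6535 | 0.6447 |

Since $\chi(0.6447)>0.084$, condition (2.6) holds with $N=5$.

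Now let $t=0.89$, so that $t_1=c_1=0.39605$. Put

$$Y=\hat{\mathsf E}_1=t_1a_1,\qquad Z=\hat{\mathsf E}_2=Y^2+t_2(1-Y)a_2(1-Y).$$

Changing the signs of $a_1$ and $b_2$ makes all coefficients of $Z$ and $\hat{\mathsf X}_2$ nonnegative. Hence (2.5) gives $t_2$, $c_2$ and $t_3$ exactly:

$$t_2\approx0.26634,\qquad c_2\approx0.67595,\qquad t_3\approx0.23948.$$

Let $P$ and $Q$ be formal series not containing a letter $a$, and let $P$ have a nonzero constant term. Expanding in a Neumann series and sorting the words by the number of occurrences of $a$, we get, with values in $[0,\infty]$,

$$\|(P-\tau QaQ)^{-1}\|=\|P^{-1}\|+|\tau|\,\|P^{-1}Q\|\,\|QP^{-1}\|\sum_{k\ge0}\big(|\tau|\,\|QP^{-1}Q\|\big)^k. \tag{3.1}$$

With $P=1+Y^2$, $Q=1-Y$ and $\tau=-t_2$, this gives

$$\|(1+Z)^{-1}\|=\frac1{1-t_1^2}+\frac{t_2(1-t_1)^{-2}}{1-t_2\big(1+\frac{2t_1}{1-t_1^2}\big)}>2.69.$$

Suppose that $t_n\to0$. By Proposition 2.9, $\mu-\hat{\mathsf E}_3$ is invertible in $V$ for every $\mu>1$. Applying (3.1) with $P=\mu-Z^2$, $Q=1-Z$ and $\tau=t_3$, we find that

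$$t_3\,\|(1-Z)^2(\mu-Z^2)^{-1}\|<1.$$

Let $\mu\downarrow1$ coefficientwise. Fatou's lemma yields

$$1\ge t_3\|(1-Z)(1+Z)^{-1}\|=t_3\big(2\|(1+Z)^{-1}\|-1\big)>0.239\cdot4.38>1.$$

This contradiction shows that $r(0)\le0.89$.

**Example 3.2.** Let $F'(x_*)^{-1}F'$ be $L$-Lipschitz on a domain containing $\overline U(x_*,0.386/L)$. Take $A_n=F'(x_n)$ and $B_0=F'(x_0)^{-1}$. Proposition 2.8 applies with $w(s)=w_2(s)=Ls$, $q=d=0$ and the following values.

| $n$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $Ls_n$ | 0.386 | 0.1214 | 0.0850 | 0.0642 | 0.0500 |
| $\varepsilon_n$ | 0.6287 | 0.7173 | 0.7652 | 0.7856 | 0.7766 |

Since $\chi(0.7766)>0.054$, the method converges whenever $\|x_0-x_*\|\le0.386/L$.

The constant cannot exceed $1-1/\sqrt3<0.423$. Indeed, for $f(y)=y+\frac L2y^2$ and $y_0=-(1-1/\sqrt3)/L$, one finds

$$B_0=\sqrt3,\qquad f'(y_1)=2/\sqrt3,\qquad B_1=0,$$

so the iteration stalls at $y_1\ne0$.

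By Remark 2.10(b), the argument of [2] gives less than $0.094/L$. Even the weaker requirement $2\Delta/(1-\Delta)<1$ appearing there limits the radius to $1/(3L)$.

Finally, consider the operator of [2, Example 3.1],

$$F(x,y,z)=\Big(e^x-1,\ \frac{e-1}2y^2+y,\ z\Big)^T,$$

on $\overline U(0,1/2)\subset\mathbb R^3$ with the max-norm. Here $L=e-1$. We keep $A_n=F'(x_n)$, since the choice $A_n=\frac12F'(x_n)$ made in [2] violates (2.2) near $x_*$. With $B_0=F'(x_0)^{-1}$, the method converges for $\|x_0\|\le0.2246$. By the scalar example, it fails at a point of norm less than $0.2460$. The argument of [2] yields a radius below $0.055$.
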